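\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,bm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\renewcommand{\proofname}{\textup{\textbf{Proof}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}

\title{\bf A volume law for communication in domain decomposition\\
  methods for the heterogeneous Helmholtz equation}
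\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Coarse spaces are meant to make iteration counts independent of the number
of subdomains and of the inf-sup constant. We show that, for waves, this has
a price that no method can avoid. We consider the Helmholtz equation with
large wavenumber $\kappa$ in the unit cube of $\RR^d$, $d\geq2$, split into
$J$ cubes of side $H\geq\kappa^{\delta-1}$, where $\delta>0$ is fixed. The
media are smooth and nearly uniform, may vary on the scale of the wavelength,
and have absorption at least $\alpha$. Any method that halves the squared
error for all such media in at most $c\min(J,1/(\alpha\kappa H))$ rounds
must, in the worst case, exchange $\kappa^{d-\delta}$ bits between
subdomains. This is essentially the cost of transmitting the whole medium.
Transmission conditions, exchange operators, coarse spaces and local
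computations are arbitrary. A weaker bound covers partitions with few
subdomains. For Neumann conditions, sufficiently smooth media and
$1\leq1/(\alpha\kappa H)\leq J$, the numbers of rounds and of bits are both
optimal up to arbitrarily small powers of $\kappa$.
\end{abstract}

\section*{Introduction}

Domain decomposition methods (DDM) rest on a surface-to-volume advantage:
each processor keeps the coefficients of its own subdomain, and only
interface data and a small coarse problem have to travel. For positive
definite problems this is compatible with a bounded number of iterations
\cite{TW}. Whether the same can be achieved for high frequency waves has
been a guiding question since the work of Despr\'es \cite{Despres}.

The Generalized Optimized Schwarz Method (GOSM) \cite{Claeys21,Claeys23}
puts the question in a sharp form. Its exchange operator is non-local, so
information can cross the whole partition in one iteration. Recently Claeys
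\cite{Claeys26} observed that, for suitable impedances, its local scattering
operator is a compact perturbation of $i\Id$. He showed that a finite rank
approximation of this perturbation yields a preconditioner which compensates
for a small inf-sup constant. The size of the approximation is left open, and
the offline cost of coarse spaces is identified there as a bottleneck. One is
led to ask how far the local problems can be compressed, by any means, if
convergence is to be robust.

Robust two-level methods also exist in the overlapping setting, see
\cite{MASZ,HkGenEO,GST} and the discussion in \cite{Xie}. Their coarse
problems are large, and the experiments of \cite{GST} indicate that this is
unavoidable for piecewise polynomial coarse spaces. The lower bounds that we
know of each concern a restricted family of algorithms. The classical
argument based on the diameter of the partition assumes communication between
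neighbours only. The results surveyed in \cite{Brenner} concern specific
preconditioners. Engquist and Zhao \cite{EZ} bound the rank of separable
approximations of the Green function, which does not exclude other forms of
compression. The bounds of \cite{SS,SCKD} apply to a prescribed graph of
arithmetic operations. None of these rules out a method with a few iterations
and a small amount of cleverly chosen non-local data.

\quad\\
We rule out such a method. Consider the unit cube of $\RR^d$, divided into
$J=H^{-d}$ cubes with $\kappa H\geq\kappa^\delta$, and the class of smooth
media of arbitrarily small fixed contrast, varying at most on the scale of
the wavelength, with absorption at least $\alpha$. Their inf-sup constants
are at least $\alpha/3$. Set
\[
  n_\star:=\frac{1}{\alpha\kappa H}.
\]
This is the number of subdomains that a wave can cross before it is absorbed.
We allow unlimited local computation, generous overlap, randomization,
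all-to-all communication, and an offline phase with any number of rounds.
Theorem \ref{thm:lower} shows that, for large $\kappa$, every solver for this
class that uses $n$ online rounds and $C$ bits in total satisfies
\[
  n\leq c\,\min(n_\star,J)\quad\Longrightarrow\quad C\geq\kappa^{d-\delta}.
\]
For every partition with $H\leq1/2$, it also gives
$C\geq\kappa^{d-\delta}/n^5$ when $n\leq c\min(n_\star,(\kappa H)^{1/3})$.
Hence an iteration count that is bounded independently of the number of
subdomains, or of the inf-sup constant, costs communication of volume order.

Theorem \ref{thm:upper} gives the converse, for Neumann conditions,
sufficiently smooth media and $\alpha\geq\kappa^{-d}$. Up to factors
$\kappa^\delta$, an overlapping one-level method converges in $1+n_\star$
rounds and exchanges only interface data, while $\kappa^d$ bits suffice to
transmit the medium. For $1\leq n_\star\leq J$ the transition is therefore
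abrupt. Take for instance $\alpha=1/\kappa$, the size of the inf-sup constant
of a non-trapping problem, and $H=\kappa^{-1/3}$. Then about $\kappa^{1/3}$
rounds and $\kappa^{d-1/3}$ bits suffice, but any method that uses fewer than
$c\kappa^{1/3}$ rounds needs about $\kappa^d$ bits.

These are worst-case statements over heterogeneous, weakly absorbing media.
They say nothing about a homogeneous medium, or about solvers designed for
lossless media only. We do not claim that the factor $n^{-5}$ is sharp.

\quad\\
The proof has two parts. We first construct media in which a subdomain
applies prescribed unitary matrices to the waves that cross it, with nearly
one free parameter per wavelength cell. This is a rigorous Helmholtz version
of the interferometer of Reck et al.\ \cite{Reck}. We then show that a vector
cannot be carried through a chain of random unitary matrices in much fewer
rounds than there are matrices, unless the matrices are essentially
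transmitted. This is an analogue of pointer chasing \cite{NW} in Yao's model
of communication \cite{Yao}. Quadratic communication bounds for other
problems of linear algebra were obtained in \cite{LT} for exact algebraic
computation and in \cite{DKS} for one-way protocols. Our argument borrows two
known devices, density restoration \cite{GPW} and conditioning on a noisy
Gaussian observation \cite{Eldan,EM}. We combine them so that the error at
each matrix is incurred once, and not once per round.

\quad\\
Sections \ref{sec:problem} and \ref{sec:multi} define the problem and the
class of solvers. Section \ref{sec:guided} constructs the media, and Section
\ref{sec:products} treats the communication problem for matrices. The lower
bound and its consequence for GOSM are derived in Section \ref{sec:lower}.
The last section proves the matching upper bounds.

\section{Wave propagation problem}\label{sec:problem}

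Let $d\geq2$, $\Omega=(0,1)^d$, $\kappa\geq1$ and $\kappa_*\geq0$. We study
\begin{equation}\label{eq:bvp}
  \begin{aligned}
    &\text{Find }u\in \mathrm H^1(\Omega)\text{ such that}\\
    &\Delta u+\kappa^2\mu u=-f\quad\text{in }\Omega,\\
    &\partial_{\bm n}u-i\kappa_*u=0\quad\text{on }\partial\Omega .
  \end{aligned}
\end{equation}
The norm of $\mathrm L^2(\Omega)$ is denoted $\|\cdot\|$. Fix a smoothness
index $p\in\mathbb N$ and a contrast $\varepsilon_0\in(0,1/2]$, and let
$0<\alpha\leq\varepsilon_0/2$. A medium $\mu\in C^\infty(\overline\Omega)$ is
\emph{admissible} if it is constant near $\partial\Omega$ and
\begin{equation}\label{eq:class}
  \Im\mu\geq\alpha,\qquad
  |\partial^\gamma(\mu-1)|\leq\varepsilon_0\,\kappa^{|\gamma|}
  \quad\text{for }|\gamma|\leq p .
\end{equation}
A source $f\in C_0^\infty(\Omega)$ is \emph{admissible} if
$\|\partial^\gamma f\|\leq\kappa^{|\gamma|+1}\|f\|$ for $|\gamma|\leq p$.

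The sesquilinear form $a(\cdot,\cdot)$ of \eqref{eq:bvp} satisfies
$-\Im a(u,u)\geq\alpha\kappa^2\|u\|^2$. Together with its real part, this
gives $|a(u,u)|\geq\frac\alpha3(\|\nabla u\|^2+\kappa^2\|u\|^2)$. So
\eqref{eq:bvp} is well posed, its inf-sup constant is at least $\alpha/3$,
and for all $f\in\mathrm L^2(\Omega)$
\begin{equation}\label{eq:stab}
  \alpha\kappa^2\|u\|\leq\|f\| .
\end{equation}
In particular, our lower bound applies to any method that is guaranteed to
work for all smooth media whose inf-sup constant is at least $\alpha/3$.

We also fix $\delta\in(0,1)$. The letters $c,K$ denote positive constants that
depend only on $d,p,\varepsilon_0,\delta$ and may change from line to line.
The wavenumber is always assumed large in terms of these four parameters.

\section{Multi-domain setting}\label{sec:multi}

Divide $\Omega$ into $J=H^{-d}$ cubes $\Omega_1,\dots,\Omega_J$ of side $H$,
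where $1/H\geq2$ is an integer. We assume throughout that
\begin{equation}\label{eq:ell}
  \ell:=\kappa H\geq\kappa^\delta,\qquad\text{and we set}\qquad
  n_\star:=1/(\alpha\ell).
\end{equation}
The \emph{core} of $\Omega_j$ is the concentric cube of side $H/2$. Processor
$j$ knows $\mu$ everywhere except in the cores of the other subdomains. This
allows an overlap of width $H/4$.

A \emph{protocol} proceeds by rounds. In each round, all processors
simultaneously write a message on a common board. A message is an arbitrary
measurable function of the data known to its author, of a shared random seed,
and of the contents of the board before the round. There are two phases.
\begin{itemize}
\item[\textbf{a)}] \textbf{Offline phase.} Any finite number of rounds take
  place before the source is known.
\item[\textbf{b)}] \textbf{Online phase.} The source $f$ is given to all
  processors, and $n\geq1$ further rounds take place. Processor $j$ then
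  outputs, privately, a function $\tilde u|_{\Omega_j}\in\mathrm L^2(\Omega_j)$.
\end{itemize}
Messages are self-delimiting bit strings. The protocol \emph{uses $C$ bits}
if their total length, over both phases, never exceeds $C$. For a given seed
and source there are then at most $2^C$ possible boards.

\begin{defn}
A \emph{solver} is a protocol such that
$\EE\|\tilde u-u\|^2\leq\frac12\|u\|^2$ for every admissible medium and
source. The expectation is over the seed.
\end{defn}

A solver only has to improve on the guess $\tilde u=0$ by a fixed factor. Any
operation that depends only on the board is free. This includes the solution
of a coarse problem of any size, once its matrix has been assembled.

GOSM fits this description. It solves a skeleton equation
$(\Id+\Pi\mathrm S)\bm p=\bm f$, where $\mathrm S$ is block diagonal and its
$j$-th block depends on $\mu|_{\Omega_j}$. If the impedance does not depend on
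$\mu$, neither does the non-local exchange operator $\Pi$. The preconditioner
of \cite{Claeys26} is $(\Id+\Pi\mathrm S_r)^{-1}$, where
$\mathrm S_r=i\Id+\mathrm K_r$ and $\mathrm K_r$ has finite rank. The blocks
of $\mathrm K_r$ are written offline. One round produces $\bm f$, and each
GMRes iteration takes one round, in which the processors write the blocks of
$\mathrm S\bm p$. All other steps depend only on the board, except the final
local solves.

\section{Guided waves}\label{sec:guided}

From now on lengths are multiplied by $\kappa$. The equation becomes
$\Delta u+\mu u=-f$, the subdomains have side $\ell$, and \eqref{eq:stab}
reads $\alpha\|u\|\leq\|f\|$. We use media $\mu=1+V+i\alpha'$, with $V$ real
and $\alpha'$ constant, and an auxiliary length
\[
  w:=\kappa^{\delta/(2d+4)} .
\]
Note that $w^2\leq\ell^{1/4}$, and that $O(w^{-\infty})$ is smaller than every
power of $1/\kappa$.

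\subsection{Elementary components}

Choose a radial $q\in C_0^\infty(\RR^{d-1})$, $q\geq0$, such that
$-\Delta_y-q$ has a negative lowest eigenvalue $-\lambda$. Let $\varphi>0$ be
the normalized eigenfunction. After replacing $q$ by $\theta^2q(\theta\,\cdot)$
with $\theta$ small, $q$ and its derivatives up to order $p$ are bounded by a
small constant $\varepsilon$, which is fixed in Proposition \ref{prop:media}.

A straight \emph{fibre} is the potential $V=q(y)$, where $s$ runs along an
axis and $y$ is transverse. It carries the wave $ae^{i\beta s}\varphi(y)$,
with $\beta=\sqrt{1+\lambda}$, whose \emph{amplitude} on a cross-section is
$ae^{i\beta s}$. All waves are smoothly cut off at distance $\sqrt w$ from the
fibres. This creates residuals $O(w^{-\infty})$.

Fix $\chi\in C_0^\infty(0,1)$ with $0\leq\chi\leq1$ and $\chi=1$ on
$[1/3,2/3]$. We use three components.
\begin{itemize}
\item[\textbf{a)}] \textbf{Bend.} The axis is a fixed smooth planar rounding
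  of a right angle, dilated by $w$, that departs from the two sides only
  within $w/8$ of the corner. In tubular coordinates, $V=q(y)$.
\item[\textbf{b)}] \textbf{Phase shifter.}
  $V=(1+\theta\chi(s/w^2))\,q(y)$ for $0\leq s\leq w^2$, with
  $\theta\in[0,1]$.
\item[\textbf{c)}] \textbf{Coupler.}
  $V=q(y-r(s)e_1)+q(y+r(s)e_1)$ for $0\leq s\leq w^2$, where
  $r(s)=w/2-(w/2-\theta)\chi(s/w^2)$ and $\theta\in[r_0,w/2]$.
\end{itemize}
The constant $r_0$ is large enough for the following standard facts on double
wells \cite{Harrell} to hold for all $r\geq r_0$. On even and on odd functions
of $y_1$, the lowest eigenvalue $-\lambda_\pm(r)\leq-\lambda/2$ is simple and
uniformly separated from the rest of the spectrum. One has
$\lambda_+>\lambda_-$. As $r\to\infty$, $\lambda_\pm=\lambda+O(e^{-cr})$, and
the eigenfunctions are
$(\varphi(y-re_1)\pm\varphi(y+re_1))/\sqrt2+O(e^{-cr})$ in every Sobolev
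norm.

\begin{lem}\label{lem:comp}\quad\\
Each component has a unitary transfer matrix $\Theta$, of size $2$ for the
coupler and $1$ otherwise, with the following property. For every amplitude
vector $a$ there is a smooth function $v$, linear in $a$ and supported within
$\sqrt w$ of the fibres, that coincides near the two ends with waves of
straight fibres, with amplitudes $a$ and $\Theta a$. On each cross-section,
\begin{equation}\label{eq:comp}
  \|(\Delta+1+V)v\|_{\mathrm L^2_y}\leq\kappa^{-d-1}|a|,\qquad
  \|(\partial_s-i)v\|_{\mathrm L^2_y}\leq2\varepsilon|a|,\qquad
  \tfrac12|a|\leq\|v\|_{\mathrm L^2_y}\leq2|a| .
\end{equation}
For suitable $\theta$, the phase shifter realizes any prescribed phase, and
the coupler realizes
$\left(\begin{smallmatrix}\cos t&i\sin t\\ i\sin t&\cos t\end{smallmatrix}\right)$
for any prescribed $t$, up to a phase factor.
\end{lem}

\begin{proof}
We use an adiabatic expansion. For the coupler we treat the two parities
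separately, which suffices because they are orthogonal on each cross-section.
Let $\cL(s)=-\Delta_y-V(s,\cdot)$, with lowest eigenvalue $-\lambda(s)$ and
real normalized eigenfunction $\phi_0(s,\cdot)$. Set
$\beta_0=\sqrt{1+\lambda(s)}\in[1,1+\varepsilon]$. Let $\cS$ be the class of
families of functions that satisfy, uniformly in $w$ and $\theta$,
\[
  |\partial_s^j\partial_y^\gamma\phi|\leq K_{j,\gamma,N}\,w^{-j}
  \big(1+\mathrm{dist}(y,\text{centres of the fibres})\big)^{-N}
  \quad\text{for all }j,\gamma,N.
\]
In all three cases $V\in\cS$. The spectral gap is uniform, and $\cL+\lambda(s)$
equals $-\Delta_y+\lambda(s)$, with $\lambda(s)\geq\lambda/2$, outside a fixed
neighbourhood of the centres. Elliptic estimates, applied to the equations
differentiated in $s$, therefore show that $\phi_0\in\cS$, that
$\partial_s^j\beta_0=O(w^{-j})$, and that the inverse of $\cL+\lambda(s)$ on
$\phi_0^\perp$ preserves $\cS$.

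In the coordinates $(s,y)$ we have
$\rho\Delta=\partial_s\rho^{-1}\partial_s+\nabla_y\cdot\rho\nabla_y$. Here
$\rho=1-y_1\times(\text{curvature})$ in a bend, where we cut off $\rho-1$
beyond the support of the waves, and $\rho=1$ otherwise. For
$v=\exp(i\int_0^sb)\,\phi$, with $b=b(s)$ complex,
\[
  e^{-i\int_0^sb}(\Delta+1+V)v=(1-\cL-b^2)\phi
  +\big(2ib\,\partial_s\phi+ib'\phi+\partial_s^2\phi+\text{curvature terms}\big).
\]
Every term in the last bracket gains a factor $1/w$ in $\cS$. Starting from
$(b,\phi)=(\beta_0,\phi_0)$, the right hand side thus lies in $w^{-1}\cS$. If
it equals $R_j\in w^{-j}\cS$, add to $b$ and $\phi$ the corrections
\[
  \beta_j=\frac{1}{2\beta_0}\int R_j\phi_0\,dy,\qquad
  \phi_j=(\cL+\lambda(s))^{-1}(R_j-2\beta_0\beta_j\phi_0).
\]
The new right hand side lies in $w^{-j-1}\cS$. Stop when it lies in
$w^{-N}\cS$, where $N$ is fixed and $w^{2-N}\leq\kappa^{-d-2}$, and cut $v$
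off at distance $\sqrt w$.

We now bound $A(s)=|\exp(i\int_0^sb)|$. The flux
$F=\Im\int\bar v\,\partial_sv\,\rho^{-1}dy$ satisfies
\[
  F=A^2(\beta_0+O(1/w)),\qquad
  F'=\Im\int\bar v\,(\Delta+1+V)v\,\rho\,dy=O(w^{-N})A^2 .
\]
Hence $\log F$ varies by $O(w^{2-N})$, and $A^2=\beta/\beta_0+O(1/w)$. The
corrections are local in $s$, so they vanish near the ends. It follows that
$A=1+O(w^{2-N})$ at the exit. Near each end, $v$ thus differs by $O(w^{2-N})$,
with its derivatives, from a wave of straight fibres, and the amplitudes of
these two waves differ by the factor $e^{i\vartheta}$,
$\vartheta=\Re\int b\,ds$. Switching to these waves by a cut-off in $s$ gives
\eqref{eq:comp}.

Finally, $\vartheta=\int\beta_0\,ds+O(w)$ depends continuously on $\theta$. For
the phase shifter, it changes by at least $cw^2$ between $\theta=0$ and
$\theta=1$. For the coupler, $\vartheta_+-\vartheta_-$ is $O(w)$ at
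$\theta=w/2$ and at least $cw^2$ at $\theta=r_0$, and the transfer matrix has
the stated form with $2t=\vartheta_+-\vartheta_-$. The intermediate value
theorem concludes the proof.
\end{proof}

A \emph{ribbon} is a row of $m$ parallel fibres with spacing $w$. Givens
elimination factors any unitary matrix of size $m$ into a diagonal matrix and
at most $2m$ layers of disjoint $2\times2$ blocks acting on adjacent
coordinates \cite{Reck}. Each block is a coupler between two diagonal
matrices. Hence any unitary matrix is the transfer matrix of a straight piece
of ribbon of length $7mw^2$ fitted with phase shifters and couplers. We call
this piece a \emph{mesh}. Its parameters can be chosen as Borel functions of
the matrix.

\subsection{Layout in the partition}

We place $B$ disjoint ribbons in the domain. Ribbon $b$ passes successively
through $k\geq2$ subdomains $\Omega_{j(b,1)},\dots,\Omega_{j(b,k)}$, and each
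passage is called a \emph{stage}. Take coordinates centred in the subdomain.
In a stage, the ribbon enters perpendicularly through a face, say
$\bm x_1=-\ell/2$, with transverse coordinates at most $\ell/16$ in modulus.
It crosses a mesh located in $-\ell/4<\bm x_1<-\ell/8$, hence in the core. It
then goes straight on or makes one right-angle turn, and leaves through
another face. The first and last stages are shortened by $\ell/16$, and the
potential is faded out smoothly at both ends. We use two layouts.

\begin{itemize}
\item[\textbf{a)}] \textbf{Snake}, for $k\leq J$. Let
  $m=\lfloor\ell/(100w^2)\rfloor$. Order the subdomains along a path that
  visits each of them once, and extract $\lfloor J/k\rfloor$ disjoint pieces
  of $k$ subdomains. Along each piece, send a bundle of ribbons that fills a
  cross-section of side $\ell/8$. In a turn from $e_1$ to $e_2$, the fibre at
  $\bm x_2=a$ turns at $\bm x_1=-a$, so the fibres are nested and stay apart.
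  The indices $j(b,1),\dots,j(b,k)$ are distinct, and
  \begin{equation}\label{eq:snake}
    Bkm\geq c\,J(\ell/w)^{d-1}.
  \end{equation}
\item[\textbf{b)}] \textbf{Spiral}, for $k\leq\ell^{1/3}$. Let
  $m=\lfloor\ell/(100kw^2)\rfloor$. Form at least $J/9$ disjoint blocks of
  $2\times2\times1\times\dots\times1$ subdomains. In each block, take at least
  $c(\ell/w)^{d-2}$ parallel planes with spacing $w$ (one plane if $d=2$). In
  each plane, one ribbon follows a square spiral through the four cores and
  moves outward by $mw$ at each loop. Its total width is less than $\ell/16$.
  Here $j(b,t)\neq j(b,t+1)$, and
  \begin{equation}\label{eq:spiral}
    B\geq c\,J(\ell/w)^{d-2}.
  \end{equation}
\end{itemize}
In both cases $k\ell\leq\kappa^d$. In a stage, every fibre has length between
$\ell/2$ and $2\ell$, and the lengths of the fibres of one ribbon differ by
$O(mw)=O(\ell/w)$. Outside its mesh, a stage only multiplies the amplitudes by
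fixed phases. We can therefore give stage $(b,t)$ any unitary transfer matrix
$U_{b,t}$. Given unit vectors $x_{b,0}\in\CC^m$, we write
\begin{equation}\label{eq:chain}
  x_{b,t}:=U_{b,t}\,x_{b,t-1},\qquad t=1,\dots,k .
\end{equation}

\begin{prop}\label{prop:media}\quad\\
The constant $\varepsilon$ and a constant $K_1$ can be chosen so that the
following holds in both layouts, with $\alpha':=K_1/(k\ell)$. If
$\alpha'\geq\alpha$, the medium $\mu=1+V+i\alpha'$ is admissible. It is fixed
outside the cores, and in the core of $\Omega_j$ it depends only on the
$U_{b,t}$ with $j(b,t)=j$. There is an admissible source, depending only on
the $x_{b,0}$, for which the solution $u$ satisfies
\[
  \|u-u^\circ\|\leq\tfrac1{100}\|u^\circ\|,\qquad
  u^\circ=\sum_{b,t}E_{b,t}\,x_{b,t-1},\qquad \|u^\circ\|^2\geq c\,Bk\ell .
\]
Here $E_{b,t}:\CC^m\to\mathrm L^2(\Omega_{j(b,t)})$ is linear, depends only on
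$U_{b,t}$, and satisfies $\|E_{b,t}\|^2\leq K\ell$. The ranges of the
different $E_{b,t}$ have disjoint supports.
\end{prop}

\begin{proof}
The derivatives of $V$ up to order $p$ are $O(\varepsilon)$, and
$\alpha'=o(1)$. So $\mu$ is admissible for small $\varepsilon$. The ribbons
have disjoint supports, and we treat one of them. Gluing the functions of
Lemma \ref{lem:comp} gives a field $v$ with amplitude $x_{b,t-1}$ at the
entrance of stage $t$.

Along each fibre choose a smooth function $\sigma$ of $s$, independent of the
matrices, with $\sigma'=1+O(1/w)$ and $\sigma''=O(1/w)$, that is the same for
all fibres along each mesh. This is possible because the differences in
length are $O(\ell/w)$ per stage. We take $\sigma=s$ before the first mesh,
with origin shortly after the start of the ribbon, where the amplitude is
$x_{b,0}$. Then $\sigma$ reaches at least $k\ell/4$. The transfer matrices are
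unitary, so by \eqref{eq:comp} the mass $\int|v|^2$ per unit of $\sigma$ lies
between two absolute constants.

Let $\chi_0$ increase smoothly from $0$ to $1$ on $[0,1]$, and let
$\chi_1=1-\chi_0$. For a constant $R\geq1$, set $K_1=8(R+1)$ and
\[
  u^\circ=\psi(\sigma)\,v,\qquad
  \psi(\sigma)=\chi_0(\sigma)\,\chi_1(\alpha'\sigma-R)\,e^{-\alpha'\sigma/2}.
\]
This function vanishes near both ends of the ribbon, and
$\|u^\circ\|^2\geq c/\alpha'$. Its restriction to stage $t$ defines $E_{b,t}$.
We have
\[
  (\Delta+\mu)u^\circ=\psi\,(\Delta+1+V)v+2\psi'\,\nabla\sigma\cdot\nabla v
  +i\alpha'\psi v+(\psi''|\nabla\sigma|^2+\psi'\Delta\sigma)\,v .
\]
Define $-f$ as the sum of the terms in which $\chi_0$ is differentiated. It is
supported before the first mesh and depends only on $x_{b,0}$. Its norm is
bounded below and its derivatives are bounded, so it is admissible for large
$\kappa$.

The terms in which $\chi_1$ is differentiated have norm at most
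$K\sqrt{\alpha'}e^{-R/2}$. What remains is
$-\alpha'\psi\,(\nabla\sigma\cdot\nabla v-iv)$, of norm at most
$K\sqrt{\alpha'}(\varepsilon+o(1))$ by \eqref{eq:comp}, together with terms of
norm $o(\sqrt{\alpha'})$. For the latter we use $\Delta\sigma=O(1/w)$ and
$\kappa^{-d-1}=o(\alpha')$. These constants $c,K$ do not depend on $R$ or
$\varepsilon$. Summing over the ribbons and applying \eqref{eq:stab} with
$\alpha'$ gives
$\|u-u^\circ\|\leq K(\varepsilon+e^{-R/2}+o(1))\|u^\circ\|$. It remains to take
$R$ large and $\varepsilon$ small.
\end{proof}

\section{Products of unitary matrices}\label{sec:products}

This section does not involve the wave equation, and its constants $K$ are
absolute. Random elements take values in standard Borel spaces. We write $\KL$
for relative entropy and $I$ for mutual information. We use the chain rule,
the variational formula and the joint lower semicontinuity of $\KL$, see
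\cite{DE}, and the following two facts.

First, suppose that $\xi$ and $\zeta$ are conditionally independent given a
$\sigma$-algebra $\cG$. They remain so if we adjoin to $\cG$ a function of
$\xi$ and $\cG$, or a function of $\zeta$ and $\cG$.

Second, the uniform law $\omega$ on the unit sphere of $\CC^{m}$ satisfies
$\int e^{2\Re(v^*y)}d\omega(y)\leq e^{|v|^2/m}$. By the variational formula,
every random unit vector $y\in\CC^m$ therefore obeys
\begin{equation}\label{eq:sphere}
  m\,|\EE y|^2\leq\KL(\mathrm{law}(y)\,\|\,\omega).
\end{equation}

Let $m\geq4$ and $\eta\in(0,1/16]$. Let $g$ be a standard complex Gaussian
vector scaled so that $\EE gg^*=\Id/m$, independent of everything else. We
measure how much $\cG$ knows about a random unit vector $x\in\CC^m$ by
\[
  \Phi(x\,|\,\cG):=\EE\,\big|\EE[\,x\,|\,\cG,\ \sqrt\eta\,x+g\,]\big|^2\in[0,1].
\]
This quantity increases with $\cG$ and is at least $\EE|\EE[x|\cG]|^2$. If $x$
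is uniform and independent of $\cG$, then \eqref{eq:sphere} gives
\begin{equation}\label{eq:init}
  \Phi(x\,|\,\cG)\leq I(x;\sqrt\eta\,x+g)/m\leq\eta .
\end{equation}

\subsection{A single matrix}

The next lemma says that knowledge of $Ux$ lags one round behind knowledge of
$x$, unless much of $U$ is disclosed. Its essential feature is that the
remainder does not depend on the number of rounds.

\begin{lem}\label{lem:delay}\quad\\
Let $\xi,\zeta$ be conditionally independent given $\cG_0$. For
$1\leq i\leq n$, let $\cG_i=\cG_{i-1}\vee\sigma(M_i,M_i')$, where $M_i$ is a
function of $\xi$ and $\cG_{i-1}$, and $M_i'$ is a function of $\zeta$ and
$\cG_{i-1}$. Let $U$ be a Haar distributed unitary matrix of size $m$ that is
a function of $\xi$. Let $x$ be a unit vector that is a function of $\zeta$
and $\cG_0$. Then
\[
  \sum_{i=1}^{n}\Phi(Ux\,|\,\cG_i)\leq\sum_{i=0}^{n-1}\Phi(x\,|\,\cG_i)
  +K\Big(\eta+\frac1m+\frac{I(U;\cG_n)}{\eta^2m^2}\Big).
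\]
\end{lem}

\begin{proof}
\emph{Step 1: revealing the well known directions of $U$.} We construct
subspaces $\{0\}=Y_0\subset\dots\subset Y_n$ of $\CC^m$ and $\sigma$-algebras
$\cA_i$ and $\cB_i=\cA_i\vee\sigma(M_i')$, with $\cB_0=\cG_0$. In round $i$,
start from $\cA=\cB_{i-1}\vee\sigma(M_i)$ and $Y=Y_{i-1}$. Both $Y$ and $U|_Y$
are $\cA$-measurable. Let $\nu$ be the conditional law of $U$ given $\cA$, and
let $\pi$ be the Haar measure conditioned on the value of $U|_Y$. Suppose that
some pair $v,v'\in(\mathbb Q+\sqrt{-1}\,\mathbb Q)^m$ violates
\begin{equation}\label{eq:dense}
  \KL\big(\text{law of }(Uv,Uv')\text{ under }\nu\ \big\|\
  \text{law of }(Uv,Uv')\text{ under }\pi\big)\leq\eta m .
\end{equation}
Take the first such pair in a fixed enumeration, add it to $Y$, adjoin
$(Uv,Uv')$ to $\cA$, and repeat. Each step raises $\dim Y$, so the process
stops. Call the result $Y_i,\cA_i$. By lower semicontinuity, \eqref{eq:dense}
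then holds for all $v,v'\in\CC^m$. By construction,
\[
  \cA_i\subset\cG_{i-1}\vee\sigma(M_i,U),\qquad
  \cG_i\subset\cB_i\subset\cG_i\vee\sigma(U),
\]
and $\xi,\zeta$ remain conditionally independent throughout.

We follow the expectation of $\KL(\nu\|\pi)\geq0$. Initially it equals
$I(U;\cG_0)$. Adjoining $M_i$ raises it by $I(U;M_i|\cB_{i-1})$. This is at
most $I(U;M_i|\cG_{i-1})$, by the chain rule and the last inclusions.
Adjoining $M_i'$ does not change $\nu$. By the chain rule, each revealed pair
lowers the conditional expectation by at least $\eta m$. Consequently
\begin{equation}\label{eq:dim}
  \EE\dim Y_n\leq 2\,I(U;\cG_n)/(\eta m).
\end{equation}

\emph{Step 2: a martingale.} Put $z=\sqrt\eta\,x+g$,
$\bar x_i=\EE[x|\cG_i,z]$ and $\cH_i=\cG_i\vee\sigma(z,\xi)$. Conditional
independence gives $\bar x_i=\EE[x|\cH_i]$. Thus $\bar x_i$ is a martingale for
$(\cH_i)$, and we denote its increments by $D_i=\bar x_i-\bar x_{i-1}$. The
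subspace $Y_i$ and the contraction
\[
  \bar U_i:=\EE[\,U\,|\,\cA_i,z,Uz\,]
\]
are $\cH_{i-1}$-measurable. Given $\cA_i$, the matrix $U$ is independent of
$(M_i',z)$, so $\bar U_i=\EE[U|\cB_i,z,Uz]$ as well. Conditioning first on
$\cH_i$, we obtain $\EE[Ux|\cB_i,z,Uz]=\bar U_i\bar x_i$. Now
$Uz=\sqrt\eta\,Ux+Ug$, and $Ug$ is a copy of $g$ independent of $(Ux,\cG_n)$.
Therefore
\begin{equation}\label{eq:orth}
  \Phi(Ux|\cG_i)\leq\EE|\bar U_i\bar x_i|^2
  =\EE|\bar U_i\bar x_{i-1}|^2+\EE|\bar U_iD_i|^2
  \leq\Phi(x|\cG_{i-1})+\EE|\bar U_iD_i|^2 .
\end{equation}
It remains to bound $\sum_i\EE|\bar U_iD_i|^2$.

\emph{Step 3: the hidden directions.} The events
\[
  Z_i=\{\dim Y_i\leq m/4,\quad |z|\leq2,\quad \mathrm{dist}(z,Y_i)\geq1/4\}
  \in\cH_{i-1}
\]
decrease with $i$. We have $\EE[\sum_{i\geq j}|D_i|^2\,|\,\cH_{j-1}]\leq1$.
Conditioning on the first index at which $Z_i$ fails gives
\begin{equation}\label{eq:bad}
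  \sum_i\EE\,1_{Z_i^c}|D_i|^2\leq\PP(Z_n^c)\leq(4\,\EE\dim Y_n+K)/m .
\end{equation}
The last bound follows from the inequalities of Markov and Chebyshev, since
$g$ is independent of $Y_n$ and $\sqrt\eta\leq1/4$.

On $Z_i$, write $D_i=D_i^\parallel+D_i^\perp$, with $D_i^\parallel$ in
$W=Y_i+\CC z$ and $D_i^\perp$ orthogonal to $W$. Note that $\dim W\leq m/2$.
Given $\cA_i$, the pair $(z,D_i)$ is independent of $U$, so we may freeze it.
Let $e$ be a unit vector orthogonal to $W$. Under $\pi$, and given $Uz$, the
vector $Ue$ is uniform on the unit sphere of $(UW)^\perp$. Apply
\eqref{eq:dense} to the pair $(z,e)$, then the chain rule, then
\eqref{eq:sphere} in $(UW)^\perp$. This shows that the mean of
$|\bar U_ie|^2$ is at most $2\eta$. Hence
\begin{equation}\label{eq:perp}
  \sum_i\EE\,1_{Z_i}|\bar U_iD_i^\perp|^2\leq2\eta\sum_i\EE|D_i|^2\leq2\eta .
\end{equation}

\emph{Step 4: the revealed directions.} Let $P_i$ be the orthogonal projection
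onto $Y_i$. On $Z_i$ we have
$|D_i^\parallel|^2\leq K(|P_iD_i|^2+|z^*D_i|^2)$. Since $z$ is
$\cH_0$-measurable,
\[
  \sum_i\EE|z^*D_i|^2\leq\EE|z^*x-\sqrt\eta|^2=\EE|g^*x|^2=1/m .
\]
The projections $Q_j=P_j-P_{j-1}$ are mutually orthogonal,
$\cH_{j-1}$-measurable and independent of $g$. As an estimator of $Q_jx$, the
conditional expectation $Q_j\bar x_{j-1}$ is at least as good as
$Q_jz/\sqrt\eta$. Thus
\[
  \sum_i\EE|P_iD_i|^2=\sum_j\sum_{i\geq j}\EE|Q_jD_i|^2
  \leq\sum_j\EE|Q_j(x-\bar x_{j-1})|^2
  \leq\sum_j\frac{\EE|Q_jg|^2}{\eta}=\frac{\EE\dim Y_n}{\eta m}.
\]
These two bounds, together with \eqref{eq:dim}--\eqref{eq:perp}, prove the
lemma.
\end{proof}

\subsection{Chains of matrices}

Let the $U_{b,t}$ be Haar distributed and the $x_{b,0}$ uniform on the unit
sphere, all independent, for $1\leq b\leq B$ and $1\leq t\leq k$. Define
$x_{b,t}$ by \eqref{eq:chain}. Processor $j$ holds the family $\xi_j$ of all
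$U_{b,t}$ with $j(b,t)=j$. Consider a protocol with $n$ online rounds and $C$
bits, in which the $x_{b,0}$ play the role of the source. Let $\cG$ be
generated by the seed, the $x_{b,0}$ and the final board, and set
\[
  \bar e:=\frac1{Bk}\sum_{b,t}
  \EE\,\big|\EE[\,x_{b,t-1}\,|\,\cG,\xi_{j(b,t)}\,]\big|^2 .
\]

\begin{prop}\label{prop:chain}\quad\\
\textup{(a)} If $j(b,1),\dots,j(b,k)$ are distinct for each $b$, then
\[
  \bar e\leq\frac{n+1}{k}+K\Big(\eta+\frac1m+\frac{C}{Bk\,\eta^2m^2}\Big).
\]
\textup{(b)} If $j(b,t)\neq j(b,t+1)$ for all $b,t$, then
\[
  \bar e\leq\frac{n+2}{k}+Kn\Big(\eta+\frac1m+\frac{C}{B\,\eta^2m^2}\Big).
\]
\end{prop}

\begin{proof}
Let $\cG_0$ be generated by the seed and the offline board. We count the
publication of the $x_{b,0}$ as an extra round, which gives
$\cG_0\subset\dots\subset\cG_{n+1}=\cG$. For each $j$, the family $\xi_j$ is
conditionally independent, given any $\cG_i$, of the collection $\zeta_j$ of
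all other matrices and all initial vectors. Since the matrices are independent
and there are at most $2^C$ boards,
\begin{equation}\label{eq:budget}
  \sum_{b,t}I(U_{b,t};\cG)\leq\sum_bI_b\leq C,\qquad
  I_b:=I(U_{b,1},\dots,U_{b,k};\cG).
\end{equation}
We fix $b$ and drop it from the notation. Every $x_t$ is uniform and
independent of the matrices and of $\cG_0$, so \eqref{eq:init} applies before
the first round.

(a) The vector $x_{t-1}$ is a function of $\zeta_{j(t)}$. Put
$A_t=\sum_{i=1}^{n+1}\Phi(x_t|\cG_i)$. Lemma \ref{lem:delay} and
\eqref{eq:init} give
\[
  A_t\leq A_{t-1}-\Phi(x_{t-1}|\cG)
  +K\Big(\eta+\frac1m+\frac{I(U_t;\cG)}{\eta^2m^2}\Big).
\]
Sum over $t$, using $A_0\leq n+1$ and $A_k\geq0$. By conditional independence,
$\EE[x_{t-1}|\cG,\xi_{j(t)}]=\EE[x_{t-1}|\cG]$, whose mean square is at most
$\Phi(x_{t-1}|\cG)$. Summing over $b$ and using \eqref{eq:budget} proves (a).

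(b) Let $\cU_t=\sigma(U_r:r\neq t)$ and
$\Phi_{t,i}=\Phi(x_t|\cG_i\vee\cU_t)$, so that $\Phi_{t,0}\leq\eta$. For
$t\geq2$, apply Lemma \ref{lem:delay} to round $i$ alone, with
$\xi=\xi_{j(t)}$, $\zeta=\zeta_{j(t)}$ and the initial $\sigma$-algebra
\[
  \cG_{i-1}\vee\sigma(U_r:r\neq t-1,t)\ \subset\ \cG_{i-1}\vee\cU_{t-1}.
\]
We include $U_{t-1}$ in the message $M'$, which is allowed because
$j(t-1)\neq j(t)$. Since $I(U_t;\cG\vee\cU_t)\leq I_b$, we obtain
\[
  \Phi_{t,i}\leq\Phi_{t-1,i-1}+\epsilon,\qquad
  \epsilon=K\Big(\eta+\frac1m+\frac{I_b}{\eta^2m^2}\Big).
\]
Hence $\Phi_{t,n+1}\leq\eta+(n+1)\epsilon$ for $t\geq n+2$. Given
$\cG\vee\cU_t$, the vector $x_t$ is a function of $U_t$, which is
conditionally independent of $\xi_{j(t+1)}$. Therefore
$\EE|\EE[x_t|\cG,\xi_{j(t+1)}]|^2\leq\Phi_{t,n+1}$. We bound the first $n+2$
terms of each chain by $1$ and conclude with \eqref{eq:budget}.
\end{proof}

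\section{Lower bound}\label{sec:lower}

We can now prove the main result.

\begin{thm}\label{thm:lower}\quad\\
Fix $d\geq2$, $p\in\mathbb N$, $\varepsilon_0\in(0,1/2]$ and $\delta\in(0,1)$.
There are $c,\kappa_0>0$ such that the following holds for all
$\kappa\geq\kappa_0$, $\kappa_*\geq0$, $0<\alpha\leq\varepsilon_0/2$, and all
partitions of Section \ref{sec:multi} with $\kappa H\geq\kappa^\delta$. Every
solver with $n$ online rounds and $C$ bits satisfies
\[
  \begin{aligned}
    &\textup{(a)}\quad C\geq\kappa^{d-\delta}
    &&\text{if }\ n\leq c\,\min(n_\star,J),\\
    &\textup{(b)}\quad C\geq\kappa^{d-\delta}/n^5
    &&\text{if }\ n\leq c\,\min(n_\star,(\kappa H)^{1/3}).
  \end{aligned}
\]
\end{thm}

\begin{proof}
Let $k=\Lambda n$, where the integer $\Lambda\geq2$ is fixed below. Use the
snake in case (a) and the spiral in case (b). If $c$ is small in terms of
$\Lambda$, the layout exists and $\alpha'=K_1/(k\ell)\geq\alpha$. Draw the
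$U_{b,t}$ and $x_{b,0}$ at random as in Section \ref{sec:products}, and run
the solver on the data of Proposition \ref{prop:media}. What processor $j$
knows of the medium is a function of $\xi_j$, so the solver is a protocol of
the kind considered in Proposition \ref{prop:chain}.

By the definition of a solver and the triangle inequality,
\[
  \EE\|\tilde u-u^\circ\|^2
  \leq\Big(\frac{1.01}{\sqrt2}+0.01\Big)^2\EE\|u^\circ\|^2
  \leq\frac23\,\EE\|u^\circ\|^2 .
\]
On $\Omega_j$, the output $\tilde u$ is a function of $\cG$ and $\xi_j$. The
best such approximation of $u^\circ$ in mean square is
\[
  \hat u|_{\Omega_j}=\EE[\,u^\circ|_{\Omega_j}\,|\,\cG,\xi_j\,]
  =\sum_{j(b,t)=j}E_{b,t}\,\EE[\,x_{b,t-1}\,|\,\cG,\xi_j\,].
\]
By Pythagoras' theorem,
$\EE\|\hat u\|^2\geq\frac13\EE\|u^\circ\|^2\geq cBk\ell$. On the other hand
$\EE\|\hat u\|^2\leq K\ell\,Bk\,\bar e$. Hence $\bar e\geq c_1$, where $c_1>0$
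does not depend on $\Lambda$. Fix $\Lambda$ so that $(n+2)/k\leq c_1/2$.

In case (a), take for $\eta$ a small constant. Since $m\to\infty$ with
$\kappa$, Proposition \ref{prop:chain}(a) and \eqref{eq:snake} yield
\[
  C\geq c\,Bkm^2\geq c\,J\,(\ell/w)^{d-1}\,\ell/w^2=c\,\kappa^d/w^{d+1}.
\]
In case (b), take for $\eta$ a small multiple of $1/n$. We have
$m/n\geq c\,\ell/(n^2w^2)\geq c\,\ell^{1/12}\to\infty$. Proposition
\ref{prop:chain}(b) and \eqref{eq:spiral} yield
\[
  C\geq c\,Bm^2/n^3\geq c\,\kappa^d/(n^5w^{d+2}).
\]
Since $w^{d+2}=\kappa^{\delta/2}$, both bounds follow for large $\kappa$.
\end{proof}

Let the number of rounds stay bounded as $\kappa\to\infty$. If
$\alpha=1/\kappa$ and $H\to0$, with $\kappa H\geq\kappa^\delta$, part (a)
forces $\kappa^{d-\delta}$ bits. If the partition is fixed and
$\alpha\kappa\to0$, part (b) gives the same conclusion up to a constant
factor. For the method of \cite{Claeys26}, the description given in Section
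\ref{sec:multi} turns the theorem into a bound on the size of the compressed
scattering operator.

\begin{cor}\label{cor:gosm}\quad\\
In the setting of Theorem \ref{thm:lower}, consider GOSM with an impedance
that does not depend on $\mu$, preconditioned by $(\Id+\Pi\mathrm S_r)^{-1}$.
Let $\mathrm S_r$ be block diagonal, each block being computed by its own
processor by any method. Suppose that $\mathrm S_r$ is encoded on $C_0$ bits
and every tuple of traces on at most $\kappa^{d-1+\delta}/H$ bits. If $n-1$
iterations of GMRes halve the squared error for all admissible data, and
\[
  n\leq\min\big(c\,n_\star,\ cJ,\ \tfrac12\kappa^{1-2\delta}H\big),
\]
then $C_0\geq\frac12\kappa^{d-\delta}$.
\end{cor}

\begin{proof}
This is a solver with $n$ rounds and at most
$C_0+n\kappa^{d-1+\delta}/H\leq C_0+\frac12\kappa^{d-\delta}$ bits.
\end{proof}

\section{Matching upper bounds}\label{sec:upper}

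We finally show that neither $n_\star$ nor the exponent $d$ can be improved.
The iteration below uses the familiar complex shift of the Helmholtz operator,
see \cite{GGS}. The point is to implement it with interface data only.

\begin{thm}\label{thm:upper}\quad\\
Let $\kappa_*=0$, $\alpha\geq\kappa^{-d}$ and $\kappa H\geq\kappa^\delta$.
Suppose that $p$ is large in terms of $d$ and $\delta$, and that $\kappa$ is
large.
\begin{itemize}
\item[\textup{(a)}] There is a solver with no offline phase and at most
  $\kappa^\delta(1+n_\star)$ rounds. In each round, each processor writes at
  most $\kappa^\delta(\kappa H)^{d-1}$ bits, which only its neighbours read.
\item[\textup{(b)}] There is a solver that uses at most $\kappa^{d+\delta}$
  bits, all of them offline.
\end{itemize}
\end{thm}

\begin{proof}
We keep the scaled variables and normalize $\|f\|=1$. Even reflection turns
\eqref{eq:bvp} into a periodic problem with smooth data. Elliptic regularity
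and the admissibility of $f$ give
$\|u\|_{\mathrm H^{p+2}}\leq K(\|f\|_{\mathrm H^p}+\|u\|)
\leq K\kappa\|u\|_{\mathrm H^2}$. By interpolation,
$\|u\|_{\mathrm H^{p+2}}\leq K\kappa^2\|u\|$. In particular
$c\kappa^{-2}\leq\|u\|\leq\kappa^d$.

Put $\delta'=\delta/(2d)$. Take a cell-centred grid compatible with the
partition, with spacing $h$ comparable to $\kappa^{-\delta'}$. Let $\Delta_h$
be the centred finite difference Laplacian of order $2r$ with even reflection,
where $2r\delta'\geq d+3$, and assume $p\geq2r+d$. The matrix $\Delta_h$ is
real and symmetric, so $L=-\Delta_h-\mu$ satisfies $\|L^{-1}\|\leq1/\alpha$.
The grid function $u_h=L^{-1}f$ therefore approximates $u$ with relative error
$O(h^{2r}\kappa^{d+2})=O(1/\kappa)$. The same holds for its piecewise
polynomial interpolant of degree $2r$ in each subdomain. It is thus enough to
compute $u_h$ with a small relative error. Writing the grid values of $\mu$
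with $K\log\kappa$ bits each proves (b).

For (a), let $\tau=\kappa^{2\delta'}/\ell\leq1$ and $L_1=L-i\tau$. Every
principal submatrix of $L_1$ has an inverse of norm at most
$1/(\tau+\alpha)$. The map
\begin{equation}\label{eq:iter}
  v\longmapsto L_1^{-1}(f-i\tau v)=\sum_jy_j,\qquad
  y_j:=L_1^{-1}1_j(f-i\tau v),
\end{equation}
where $1_j$ is the indicator of $\Omega_j$, is a contraction with ratio
$\tau/(\tau+\alpha)$ and fixed point $u_h$. Starting from $0$, it needs
$K(1+\tau/\alpha)=K(1+\kappa^{2\delta'}n_\star)$ steps. Errors of size
$\kappa^{-N}$ in each step are harmless, for a large fixed $N$.

Suppose that processor $j$ holds $1_jv$. We use the argument of Combes and
Thomas \cite{CT}. Conjugation by $e^{c\tau h\phi}$, with $\phi$ any
$1$-Lipschitz function, changes $L_1$ and its principal submatrices by at most
$\tau/2$ in norm. Their inverses are therefore
$O(\exp(-c\kappa^{\delta'}))$ between sets at distance $\ell/8$. So processor
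$j$ obtains $y_j$, up to an error smaller than any power of $1/\kappa$, by
solving on the $\ell/4$-neighbourhood of $\Omega_j$, where it knows $\mu$. In
particular $y_j$ is negligible outside $\Omega_j$ and its neighbours.

For a neighbour $j'\neq j$ we have $1_{j'}L_1y_j=0$, that is,
\[
  (1_{j'}L_11_{j'})\,y_j=1_{j'}\Delta_h(1-1_{j'})\,y_j .
\]
The right hand side does not involve $\mu$, and is supported on $r$ grid
layers along $\partial\Omega_{j'}$. Processor $j$ evaluates it and writes its
$K(\ell/h)^{d-1}$ entries with $K\log\kappa$ bits each. Processor $j'$
recovers $1_{j'}y_j$ by a solve in $\Omega_{j'}$, and sums these contributions
with its own. One step of \eqref{eq:iter} thus takes one round and
$K\kappa^{(d-1)\delta'}\ell^{d-1}\log\kappa$ bits per processor.
\end{proof}

In a DDM, every iteration moves at least one tuple of traces, that is, about
$\kappa^{d-1}/H$ numbers. It is thus natural to define the \emph{traffic} of a
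solver as $C+n\kappa^{d-1}/H$. The two theorems determine its optimal size.

\begin{cor}\quad\\
Under the assumptions of Theorem \ref{thm:upper}, suppose that
$1\leq n_\star\leq J$. Then the smallest traffic of a solver lies between
$\kappa^{-\delta}W_\star$ and $\kappa^{3\delta}W_\star$, where
\[
  W_\star=\min\Big(\kappa^d,\ \frac{\kappa^{d-2}}{\alpha H^2}\Big).
\]
\end{cor}

\begin{proof}
The second term in the minimum equals $n_\star\kappa^{d-1}/H$. If
$n\leq cn_\star$, Theorem \ref{thm:lower}(a) gives $C\geq\kappa^{d-\delta}$.
Otherwise $n\kappa^{d-1}/H\geq cW_\star$. The upper bound is attained by the
better of the two solvers of Theorem \ref{thm:upper}.
\end{proof}

\end{document}
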